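# The Exact Density Threshold for Near-Field Super-Resolution by a Linear Aperture in the Short-Wavelength Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform linear array observes one narrowband snapshot of point sources with unknown, continuous angles and ranges. We determine how densely the sources may be packed in angle. Assume that the ranges lie in $[r_{\min},r_{\max}]$ with $r_{\max}\ge 2r_{\min}$, the angles stay away from endfire, and the sensor spacing is at most $\lambda/2$. Put $\varepsilon=\sqrt{\lambda(1/r_{\min}-1/r_{\max})}$. In the limit $\varepsilon\to0$ at fixed Fresnel number, the critical density is exactly one source per angle $\varepsilon$. Below this density, uniformly separated scenes with any number of sources are stably identifiable once the Fresnel number is large enough. At or above it, uniform stability fails however large the Fresnel number is, even for positive amplitudes. Both statements hold for Fresnel phases and for exact spherical phases. The main tool is an Ingham inequality for linear chirps with the sharp density constant. In the same regime, total-variation minimization over the continuous range-angle domain recovers such scenes exactly below an absolute fraction of the critical density.

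## 1. Introduction

### 1.1. How many sources can a near-field aperture separate?

In the far field, an aperture of length $D_{\rm ap}$ resolves any number of sources whose angles differ by a constant multiple of the Rayleigh angle $\lambda/D_{\rm ap}$ [3, 8, 15]. In the near field each source also has an unknown range, which enters the data through the curvature of the wavefront.

Daei, Fodor and Skoglund [6] asked what takes the place of minimum separation in this setting. They gave a sufficient condition for total-variation (TV) recovery, for Fresnel phases and ranges on a finite grid. The condition must be checked for each support class, and they evaluate it on two-source examples. They claim no converse, and they leave continuous ranges and spherical waves open.

We study the underlying resolution question.

> When ranges are unknown, what is the largest angular density of sources that a linear aperture can identify stably?

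### 1.2. Self-imaging and the Talbot angle

The answer is expressed through the quantity

$$
\varepsilon:=\sqrt{\lambda\Big(\frac1{r_{\min}}-\frac1{r_{\max}}\Big)},
$$

which we call the *Talbot angle*. We measure the aperture by $T:=\varepsilon D_{\rm ap}/\lambda$. Then $T^2$ is the Fresnel number, and the Rayleigh angle is $\varepsilon/T$.

In the paraxial approximation, a grating of sources with angular period $\varepsilon$ produces a comb on the aperture. Move the grating from $r_{\max}$ to $r_{\min}$ and shift it by half a period. Its field is multiplied by a chirp that equals one on every tooth of the comb, so the data barely change. This is Talbot self-imaging [2]. The difficult direction is to show that no sparser arrangement, using any number of intermediate ranges, causes such an ambiguity.

### 1.3. Counting crossings

The chirp $e^{2\pi i(ut+vt^2/2)}$ occupies the line $\xi=u+vt$ in the time-frequency plane. If the intercepts have density $\beta$ and the slopes lie in an interval of length $V$, the natural bound for the mean density of crossings is $\beta^2V/4$. Two Talbot gratings have exactly one crossing per unit area.

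We prove that chirps cannot cancel when $\beta^2V/4<1$. The crossing density bounds the growth of a Casorati determinant off the real axis. An approximate cancellation then produces a holomorphic function that decays in both half-planes, and the maximum principle forces the amplitudes to be small.

### 1.4. Main recovery result

Fix a closed angular sector in $(0,\pi)$, assume $r_{\max}\ge2r_{\min}$ and half-wavelength or finer sampling, and let $\varepsilon\to0$ with $T>1$ fixed. Consider uniformly separated scenes with at most $\rho$ sources per angle $\varepsilon$, up to a bounded local excess.

Theorem 2.2 shows that these scenes are stably identifiable for large $T$ if $\rho<1$, and for no $T$ if $\rho\ge1$. Sources may share a bearing, and their mutual distance may be any fixed fraction of a Talbot cell. A longer aperture therefore resolves closer pairs, but it does not raise the critical density.

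### 1.5. Comparison with related work

For pure exponentials, sharp gap and density conditions go back to Ingham, Beurling and Kahane [12, 13]. Donoho [8] and Moitra [15] developed such thresholds for super-resolution. Vlačić, Aubel and Bölcskei [18] proved a sharp density criterion for delay-Doppler identification, and our formulation of stability is in their spirit. The curved Ingham inequalities of [11] concern frequencies on a prescribed dispersion curve. Here every chirp has its own unknown rate.

Convex programs with continuous range or chirp rate appear in [7, 19], with certificate conditions and numerical evidence but no resolution threshold. The framework of [16] gives sufficient conditions for general kernels. Our TV proof uses the certificate method of [3] with the gauge of [6].

The Talbot pair is a chirp version of the Dirac comb that is extremal for the Donoho–Stark principle [9]. For general dictionaries, the two-basis uniqueness bound deteriorates when further bases are added [10, 17]. We show that for chirps the two-range constant survives a continuum of ranges.

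Several devices in the proof are classical:

- The determinant argument follows Cartan's use of Wronskians [4].
- Splitting a sum into two half-plane pieces comes from the theory of gap theorems [14].
- Divided differences handle close pairs, as in [1].
- Exponential conjugation of a matrix is due to Combes and Thomas [5].

### 1.6. Contributions and organization

1. We determine the exact critical density and the exact critical angular separation in the regime of Section 1.4 (Theorem 2.2 and Corollary 2.3).
2. We prove an Ingham inequality for chirps with arbitrary rates in an interval (Theorem 3.1).
3. We prove TV recovery with continuous range and spherical phases, in the same regime, up to an absolute fraction of the critical density (Theorem 2.4).
4. We find the exact number of sampled chirps with bounded rates that a long record identifies (Proposition 2.5).

Section 2 states the model and results. Section 3 develops the crossing estimates, Section 4 constructs the ambiguous scenes, and Section 5 discusses what remains open. The appendices contain the remaining proofs.

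**Notation and conventions.** We write $e(x)=e^{2\pi ix}$ and $\widehat G(\xi)=\int G(t)e(-\xi t)\,dt$. Matrix norms are maximum absolute row sums. In Section 3 and Appendix A, the constants $c,C>0$ depend only on the parameter $\Lambda$ introduced there. Elsewhere they depend only on the sector $\Theta$. Constants $K$ may also depend on the class parameter $P$, while $c_0,C_0$ are absolute. All may change from line to line.

## 2. Models and main results

### 2.1. The continuous near-field model

The sensors are at $nd$, $n=0,\dots,N-1$, where $0<d\le\lambda/2$. Angles lie in a nondegenerate closed interval $\Theta\subset(0,\pi)$. Ranges lie in $[r_{\min},r_{\max}]$, where $2r_{\min}\le r_{\max}\le\infty$. As in [6], the spherical-wave atom is

$$
a(r,\theta)[n]=e\Big(-\frac{\sqrt{r^2-2rnd\cos\theta+n^2d^2}-r}{\lambda}\Big),
$$

with the plane wave as its value at $r=\infty$. Set

$$
\tau=\frac{\varepsilon d}{\lambda},\qquad t_n=n\tau,\qquad T=t_{N-1},\qquad q=\frac{\lambda}{\varepsilon^2r},\qquad \omega=\Big(\frac\theta\varepsilon,\,q\Big).
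$$

The scaled inverse range $q$ runs over an interval $[q_0,q_0+1]\subset[0,2]$. Since $nd/r=\varepsilon qt_n$, Taylor's formula shows that the atom is the value at $t=t_n$ of

$$
a_\omega(t)=e\big(ut+\tfrac12vt^2+\varepsilon\Psi\big),\qquad u=\frac{\cos\theta}{\varepsilon},\quad v=-q\sin^2\theta .
\tag{2.1}
$$

Here $\Psi=q^2t^3\Psi_0(\varepsilon qt,\theta)$, and $\Psi_0(x,\theta)$ is a fixed real function, smooth for $|x|<1$. The Fresnel atom is obtained by setting $\Psi=0$. All results below hold for either atom.

A scene is a finite measure $\nu=\sum_jc_j\delta_{\omega_j}$ with nonzero complex amplitudes. Its data are $(\mathcal F\nu)_n=\sum_jc_ja_{\omega_j}(t_n)$. We use the norm $\|\mathbf y\|_N^2=N^{-1}\sum_n|y_n|^2$.

### 2.2. Support classes and stability

**Definition 2.1.** For $\rho>0$ and $P\ge1$, the class $\mathfrak S(\rho,P)$ consists of the scenes such that:

1. for every $\ell\ge0$, each angular interval of length $\ell\varepsilon$ contains at most $\rho\ell+P$ sources;
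2. distinct sources satisfy $|\omega_j-\omega_l|\ge1/P$.

Define the discrepancy between two scenes by

$$
\operatorname{dist}(\nu,\nu')^2=\min\Big\{\sum_{\rm matched}\big(|c-c'|^2+|cc'|\,|\omega-\omega'|^2\big)+\sum_{\rm unmatched}|c|^2\Big\}.
$$

The minimum is over partial matchings between the sources of $\nu$ and those of $\nu'$. It accounts for errors in amplitude, angle and range, as well as missed and spurious sources. It vanishes only when $\nu=\nu'$.

The *stability modulus* is

$$
\sigma(\rho,P)=\inf_{\substack{\nu,\nu'\in\mathfrak S(\rho,P)\\ \nu\ne\nu'}}\frac{\|\mathcal F\nu-\mathcal F\nu'\|_N}{\operatorname{dist}(\nu,\nu')}.
$$

If the true scene is in the class and the noise has norm at most $\eta$, then every scene in the class that fits the data to within $\eta$ has discrepancy at most $2\eta/\sigma$ from the truth.

### 2.3. Main theorems

**Theorem 2.2 (Exact density threshold).** There is $C=C(\Theta)$ with the following properties.

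(a) Let $P\ge2$ and $\rho\le1-1/P$. There are $\sigma_0,\varepsilon_0>0$, depending only on $\Theta$ and $P$, such that

$$
\sigma(\rho,P)\ge\sigma_0T^{-1/2}\qquad\text{whenever } T\ge(CP)^{73}\text{ and }\varepsilon\le\varepsilon_0 .
$$

(b) Let $P\ge1$ and $\rho\ge1$. Then

$$
\sigma(\rho,P)\le CT\varepsilon^{1/3}\qquad\text{whenever } T\ge1\text{ and }\varepsilon\le1/C .
$$

If also $T\le\varepsilon^{-1/3}$, this bound is witnessed by two positive scenes, one at $r_{\min}$ and one at $r_{\max}$, each with angular spacing exactly $\varepsilon$.

The number of admissible sources grows like $1/\varepsilon$, and the bound in (a) does not depend on it.

**Corollary 2.3.** Fix $\Theta$, $\rho$ and $P$. Let $\varepsilon\to0$ and $T\to T_\infty\in(1,\infty)$.

- If $\rho<1$ and $T_\infty$ is large enough in terms of $\Theta,\rho,P$, then $\liminf\sigma(\rho,P)>0$.
- If $\rho\ge1$, then $\sigma(\rho,P)\to0$ for every $T_\infty$.

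The same dichotomy holds, with $\rho=1/\Delta$, for the class of scenes with minimum angular separation at least $\Delta\varepsilon$ and arbitrary admissible ranges.

*Proof.* The classes increase with $P$, so for $\rho<1$ we may assume $P\ge2$ and $\rho\le1-1/P$. For $\Delta>1$ the separated class lies in $\mathfrak S(1/\Delta,1)$. For $\Delta\le1$ it contains the two scenes in (b). ∎

The critical separation $\varepsilon$ equals $T$ Rayleigh angles. Hence no fixed number of Rayleigh cells guarantees stability for all Fresnel numbers and all numbers of sources.

**Theorem 2.4 (Convex recovery).** There is an absolute constant $\rho_0>0$ with the following property. Let $P\ge1$, $T\ge C(\Theta)P^3$ and $\varepsilon\le\varepsilon_0(\Theta,P)$. Then every $\nu_\star\in\mathfrak S(\rho_0,P)$ is the unique solution of

$$
\min_\nu\|\nu\|_{\rm TV}\quad\text{subject to}\quad\mathcal F\nu=\mathcal F\nu_\star ,
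$$

where $\nu$ ranges over all complex measures on the continuous range-angle domain.

When frequencies may fill the whole circle, the threshold has an exact algebraic form that needs no separation.

**Proposition 2.5 (Exact source count).** Consider sums of at most $L$ distinct chirps $n\mapsto e(un+vn^2/2)$, with nonzero amplitudes, $u\in\mathbb R/\mathbb Z$ and $v\in[0,V]$. If $L^2V<1$, the samples $0\le n<(2L)!+2L$ determine all parameters. If $L^2V\ge1$, two different parameter sets give the same samples on all of $\mathbb Z$.

**Remark 2.6 (Scope).** The threshold is a worst-case statement about classes, and individual denser scenes may be recoverable. The constant $1$ is exact, but the other constants are far from practical. The proof gives $\sigma_0$ and $\varepsilon_0$ in Theorem 2.2(a) that are exponentially small in a power of $P$. Part (b) is informative when $\varepsilon T^3\asymp D_{\rm ap}^3/(\lambda r_{\min}^2)$ is small, which is the usual Fresnel condition.

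## 3. Crossing estimates and a lower bound for chirp sums

### 3.1. The algebraic case

The proof of Proposition 2.5 shows where the constant comes from.

*Proof of Proposition 2.5.* Suppose a nontrivial combination of $m\le2L$ distinct chirps vanishes on the stated samples. Then

$$
z\mapsto\det\big[e\big((u_j+v_jz)k+\tfrac12v_jk^2\big)\big]_{0\le j,k<m}
$$

vanishes at $m!$ consecutive integers. It is an exponential sum with frequencies $\sum_jv_jk_j$, where $(k_j)$ is a permutation of $0,\dots,m-1$. These frequencies lie in an interval of length

$$
\sum_{j<l}|v_j-v_l|\le m^2V/4\le L^2V<1,
$$

so distinct frequencies are distinct modulo one.

The largest frequency comes from the permutations that order the chirps by rate. Up to a unimodular factor, its coefficient is a product of Vandermonde determinants in the numbers $e(u_j)$, one for each rate. It is therefore nonzero. A nonzero exponential sum with at most $m!$ frequencies, distinct modulo one, cannot vanish at $m!$ consecutive integers. This proves uniqueness.

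For the converse, both sides of

$$
\sum_{j=0}^{L-1}e\Big(\frac{jn}L\Big)=\sum_{j=0}^{L-1}e\Big(\frac{(j+\frac12)n}{L}+\frac{n^2}{2L^2}\Big)
$$

equal $L$ when $L$ divides $n$, and zero otherwise. ∎

That argument needs a record whose length grows with the number of sources. We now localize it and make it quantitative.

### 3.2. An Ingham inequality for chirps

Fix $\Lambda\ge1$ and an integer $P$ that is large in terms of $\Lambda$. Set

$$
R_0=P^{66},\qquad R_1=P^{72},\qquad T_0=P^{73},\qquad M=P^{74}.
$$

Let $X=\{p_j=(u_j,v_j)\}\subset\mathbb R\times[-\Lambda,\Lambda]$ be finite. Assume:

- **(X1)** $X$ is a union of two $1/P$-separated sets.
- **(X2)** For every closed interval $I$ of length $M$ there is $\beta\in[1,\Lambda]$ with two properties. First, $\#\{j:u_j\in I'\}\le\beta|I'|+P$ for every subinterval $I'$. Second, the rates $v_j$ with $u_j\in I$ lie in an interval of length $V=4(1-1/P)\beta^{-2}$.

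Call two points *partners* if their distance is less than $1/(2P)$. By (X1), each point has at most one partner. Thus $X$ splits into *clusters* of one or two points, and we order each pair arbitrarily.

Write $f_j(t)=e(u_jt+v_jt^2/2)$ and $F=\sum_jc_jf_j$. For a singleton put $g_j=f_j$ and $b_j=c_j$. For an ordered pair $(j,l)$ put

$$
g_j=f_j,\qquad g_l=\frac{f_l-f_j}{|p_l-p_j|},\qquad b_j=c_j+c_l,\qquad b_l=c_l|p_l-p_j| .
$$

Then $F=\sum_jb_jg_j$.

**Theorem 3.1.** If $P\ge P_0(\Lambda)$ and (X1), (X2) hold, then

$$
\int_1^{T_0}|F(t)|^2\,dt\ge e^{-3M^2}\sum_j|b_j|^2 .
$$

### 3.3. Blocks and their Casorati matrices

Let $I$ be an interval of length $M$, with $\beta$ and $V$ from (X2). Take all clusters whose first point has its $u$-coordinate in $I$, at distance at least $1$ from the endpoints. Assume there is at least one such cluster.

Split $I$ into half-open cells of length $P^3$. Add auxiliary points with coefficient zero until each cell contains exactly $\lfloor\beta P^3\rfloor+P$ points. Give each auxiliary point the rate of one of the original points. Choose its $u$-coordinate at distance at least $1/P$ from all the others and from the cell endpoints. This is possible because the excluded part of a cell has length $O(P^2)$.

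Call the resulting set of $L$ points the *block* over $I$. Each unit interval contains at most $3P$ of its $u$-coordinates, and auxiliary points have no partners in the block. Since $1\le L/M\le\beta+P^{-2}$,

$$
M\le L\le2\Lambda M,\qquad \frac{VL^2}{4M^2}\le1-\frac1{2P}.
\tag{3.1}
$$

For $1\le k\le L$ put $s_k=(k-\frac{L+1}2)/M$, so that $|s_k|\le\Lambda$. For $z=t+iy$ define

$$
\xi_j(z)=u_j+v_jz,\qquad A_{jk}(z)=\frac{f_j(z+s_k)}{f_j(z)}=e\big(\xi_j(z)s_k+\tfrac12v_js_k^2\big).
$$

Let $\widetilde{\mathbf A}$ be obtained from $\mathbf A$ by replacing, for each ordered pair $(j,l)$, the row $\mathbf A_l$ with $(\mathbf A_l-\mathbf A_j)/|p_l-p_j|$.

**Lemma 3.2 (Upper bound).** For $|z|\le2R_1$, the determinant of $\widetilde{\mathbf A}(z)$ and all its cofactors have modulus at most

$$
\exp\Big(CM\log M+\pi\big(1-\tfrac1{2P}\big)M|y|+C|y|\Big).
$$

*Proof.* Let $\bar v$ be the center of the interval of rates. Write each difference quotient as an average of derivatives along a segment. This gives

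$$
|\widetilde A_{jk}(z)|\le CR_1\exp\big(-2\pi\bar vys_k+\pi V|y||s_k|\big).
$$

Expand the determinant, and use $\sum_ks_k=0$, $\sum_k|s_k|\le L^2/(4M)$ and (3.1). Omitting one column costs at most a factor $e^{C|y|}$. ∎

We need a lower bound at only one point. It is proved in Appendix A.

**Lemma 3.3 (Lower bound).** There is $z_0$ with $|z_0|=R_0$ and $\pi/3\le\arg z_0\le2\pi/3$ such that

$$
|\det\widetilde{\mathbf A}(z_0)|\ge e^{-CMR_0\log M},\qquad \|\widetilde{\mathbf A}(z_0)^{-1}\|\le e^{CMR_0/P^2}.
$$

### 3.4. The local estimate

Let $G=F\,\mathbf 1_{[1,T_0]}$. For a cluster with first point $(u_*,v_*)$, define

$$
\mathcal B^2=\sum_j\frac{|b_j|^2}{1+(u_j-u_*)^2},\qquad \mathcal E^2=\int\frac{|\widehat G(\xi)|^2}{1+(\xi-u_*)^2}\,d\xi .
$$

**Lemma 3.4.** For each index $m$ in this cluster, $|b_m|\le e^{-M}\mathcal B+2e^{M^2}\mathcal E$.

*Proof.* Multiplying $F$ by $e(-u_*t)$, we may assume $u_*=0$. Since $|b_m|\le2\mathcal B$, it suffices to treat the case $\mathcal B=1$, $\mathcal E\le e^{-M^2}$ and to prove $|b_m|\le e^{-M}$.

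*Step 1: splitting the sum.* Put $M_+=M/(8P)$ and $M_-=M-M_+$, and form the block over $[-M_-,M_+]$. Write $F=F_0+J^++J^-$, where the three terms collect the clusters in the block, to its right, and to its left.

For $|z|\le3R_1$ we have $|g_j(z)|\le CR_1^2\exp(-2\pi yu_j+CR_1|y|)$. By (X2), each unit interval contains at most $2P$ of the $u_j$. Cauchy–Schwarz therefore gives

$$
|J^\pm(z)|\le M^C(1+y^{-2})\exp\big(-2\pi M_\pm|y|+CR_1|y|\big),\qquad \pm y>0,\quad |z|\le3R_1 .
\tag{3.2}
$$

For $\pm y>0$ define

$$
E^\pm(z)=\int_{\pm\xi>0}\widehat G(\xi)e(\xi z)\,d\xi=\pm\frac1{2\pi i}\int_1^{T_0}\frac{F(x)}{x-z}\,dx .
$$

Then $|E^\pm(z)|\le C\mathcal E(1+y^{-2})$. Because $\mathcal E\le e^{-M^2}$, the functions $U^\pm=J^\pm-E^\pm$ also satisfy (3.2).

Since $F$ is entire, both $E^\pm$ continue analytically across $(1,T_0)$, and their sum there is $F$. Hence $U^-$ continues through this interval to the upper half-plane, where

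$$
F_0+U^++U^-=0 .
\tag{3.3}
$$

*Step 2: Cramer's rule.* The row vector $(F_0(z+s_k))_k$ equals $\sum_j\gamma_j(z)\widetilde{\mathbf A}_j(z)$. Here $\gamma_j=b_jf_j$ for a singleton, while for an ordered pair $(j,l)$

$$
\gamma_j=b_jf_j+b_lg_l,\qquad\gamma_l=b_lf_l .
\tag{3.4}
$$

Let $Y^\pm(z)$ be the determinant of $\widetilde{\mathbf A}(z)$ with row $m$ replaced by $(U^\pm(z+s_k))_k$. By (3.3),

$$
Y^++Y^-=-\gamma_m\det\widetilde{\mathbf A}\qquad(y>0).
\tag{3.5}
$$

Put $Z(z)=e(M_-z/2)\,Y^-(z)$. For $y<0$, estimate $Y^-$ by (3.2) and Lemma 3.2. For $y>0$, use in addition (3.5) and $|\gamma_m(z)|\le CR_1^2e^{CR_1y}$. In both half-planes, $|Z|$ decays in $|y|$ at a rate of at least

$$
\pi M_--\pi\big(1-\tfrac1{2P}\big)M-CR_1=\frac{3\pi M}{8P}-\frac{CM}{P^2}\ge\frac MP .
$$

This is the step that uses the strict crossing condition. We obtain

$$
|Z(z)|\le e^{CM\log M}(1+y^{-2})\,e^{-M|y|/P},\qquad|z|\le2R_1,\quad y\ne0 .
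\tag{3.6}
$$

*Step 3: the maximum principle.* Put $\zeta=(z-3\Lambda)/R_1$. The function $Z$ is holomorphic near the closed sector $|\zeta|\le1$, $|\arg\zeta|\le3\pi/4$. On the boundary of this sector, $|y|\ge cR_1|\zeta(1-\zeta)|$.

The harmonic function $H=\operatorname{Re}(\zeta^{2/3}-\zeta^2)$ vanishes on the two straight sides. On the arc $\zeta=e^{i\varphi}$ it is at most $1-\cos2\varphi\le2|y|/R_1$. Thus (3.6) gives

$$
\log\big|\zeta^2(1-\zeta)^2Z\big|+\frac{MR_1}{2P}H\le CM\log M
$$

on the boundary, and hence throughout the sector.

At the point $z_0$ of Lemma 3.3 we have $|\zeta|\asymp P^{-6}$ and $0<\arg\zeta\le0.7\pi$. Therefore $H\ge cP^{-4}$ there. Since $R_1=P^6R_0$, we get $|Z(z_0)|\le e^{-cPMR_0}$. Lemma 3.3 and $\log M=74\log P$ now give

$$
\Big|\frac{Y^-(z_0)}{\det\widetilde{\mathbf A}(z_0)}\Big|\le\exp\big(-cPMR_0+\pi MR_0+CMR_0\log M\big)\le e^{-MR_0}.
$$

*Step 4: recovering the coefficient.* The quotient $Y^+/\det\widetilde{\mathbf A}$ is the $m$th entry of $(U^+(z+s_k))_k\,\widetilde{\mathbf A}^{-1}$. By (3.2) and Lemma 3.3, its modulus at $z_0$ is at most

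$$
\exp\big(CMR_0/P^2-cMR_0/P\big).
$$

Thus (3.5) yields $|\gamma_m(z_0)|\le e^{-cMR_0/P}$ for every $m$ in the cluster. For these indices, $|f_m(z_0)|^{-1}$ and $|g_m(z_0)|$ are at most $e^{CR_0^2}$, and $R_0^2=MR_0/P^8$. Solving the triangular relations (3.4) gives $|b_m|\le e^{-M}$. ∎

*Proof of Theorem 3.1.* Square the inequality of Lemma 3.4 and sum over all indices. There are at most $2P$ points per unit interval, so Plancherel's theorem gives

$$
\sum_j|b_j|^2\le CPe^{-2M}\sum_j|b_j|^2+CPe^{2M^2}\|G\|_2^2 .
$$

For large $P$, the first term on the right is absorbed into the left. ∎

Appendix B deduces Theorem 2.2(a) from this inequality.

## 4. Ambiguous scenes at the critical density

*Proof of Theorem 2.2(b).* Comparing one source with a multiple of itself shows that $\sigma\le1$. We may therefore assume $1\le T\le\varepsilon^{-1/3}$.

Let $\theta_0$ be the midpoint of $\Theta$, and put $s=\sin\theta_0$ and $J=\lfloor\varepsilon^{-1/3}\rfloor$. For $m=0,1$, let $\nu_m$ have the sources

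$$
\theta=\theta_0+(j+m/2)\varepsilon,\qquad q=q_0+m,\qquad c_j=1-|j|/J,\qquad |j|<J .
$$

Both scenes lie in $\mathfrak S(1,1)$. Any matched pair has $|\omega-\omega'|\ge1$, so it costs at least $(c-c')^2+cc'\ge(c^2+c'^2)/2$. Hence $\operatorname{dist}(\nu_0,\nu_1)^2\ge\sum_jc_j^2\ge J/2$.

At $\theta=\theta_0+x\varepsilon$, the phase in (2.1) is

$$
t\cos\theta_0/\varepsilon-xst-\tfrac12qs^2t^2+E(x,q,t).
$$

For $|x|\le J+1$ and $0\le t\le T$, Taylor's formula gives

$$
|E|\le C\varepsilon(J^2T+JT^2+T^3)\le CT/J,\qquad|\partial_xE|\le CT/J^2 .
$$

Thus the sequence $c_j\big(e(E(j+m/2,q_0+m,t))-1\big)$ has supremum and total variation at most $CT/J$. Put $\mathfrak m(x)=\min\{J,1/\operatorname{dist}(x,\mathbb Z)\}$. By summation by parts, dropping $E$ changes the field of $\nu_m$ by at most $CT\,\mathfrak m(st)/J$.

Once $E$ is dropped, the two fields are, up to a common unimodular factor,

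$$
\Phi_J(st)\qquad\text{and}\qquad\Phi_J(st)\,e\big(-st(st+1)/2\big).
$$

Here $\Phi_J$ is the Fejér kernel, and $0\le\Phi_J\le\mathfrak m^2/J$. Since $n(n+1)/2$ is an integer for every integer $n$,

$$
\big|1-e\big(-st(st+1)/2\big)\big|\le CT\operatorname{dist}(st,\mathbb Z).
$$

The true fields therefore differ by at most $CT\,\mathfrak m(st)/J$.

The points $st_n$ are equally spaced with step at most $1/J$, and they span an interval of length at least $s$. So the mean of $\mathfrak m(st_n)^2$ is at most $CJ$. It follows that $\|\mathcal F\nu_0-\mathcal F\nu_1\|_N\le CT/\sqrt J$, and hence $\sigma\le CT/J$. ∎

## 5. Discussion

In the short-wavelength limit, the worst-case angular capacity of a long linear aperture is fixed by the wavelength and the uncertainty in inverse range. Two gratings at the ends of the range interval already attain the threshold. Intermediate ranges, irregular angles and complex amplitudes do not lower it.

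Several questions remain open.

- Theorem 2.2(a) uses only a bounded part of the aperture, which causes the factor $T^{-1/2}$. We do not know whether this factor can be removed for every $\rho<1$.
- We have not determined the best constant $\rho_0$ for TV minimization.
- When $\varepsilon T^3$ is large, the estimates of Section 4 no longer control the higher-order spherical terms. The threshold may be different in that regime.
- Planar and conformal apertures are not covered.

## Appendix A. Lower bounds for the Casorati matrix

This appendix proves Lemma 3.3. We compare $\mathbf A$ with the Vandermonde matrix $\mathbf A_0=[e(\xi_js_k)]$ far up the imaginary axis, and then carry the comparison down to radius $R_0$.

### A.1. Separation of the complex frequencies

Let $\Sigma=\{z:|z|\ge R_0,\ \pi/3\le\arg z\le2\pi/3\}$, and write $|\xi|_M=\operatorname{dist}(\xi,M\mathbb Z)$. For $z=t+iy\in\Sigma$ we have $|t|\le y$, so

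$$
y|v_j-v_l|\le|\xi_j-\xi_l|_M,\qquad|u_j-u_l|_M\le2|\xi_j-\xi_l|_M .
$$

The block stays at distance at least $1/P$ from the endpoints of $I$. Consequently

$$
|\xi_j-\xi_l|_M\ge\tfrac13\min\{|p_j-p_l|,\,1/(2P)\}.
\tag{A.1}
$$

Fix $z\in\Sigma$ and put $\delta=1/(100P)$. Call $(j,l)$ a *tight pair* if $|\xi_j-\xi_l|_M<\delta$. Such points are partners, and $|\xi_j-\xi_l|<\delta$.

Assign to a tight pair the circle of radius $2\delta$ about $\xi_j$. Assign to every other node the circle of radius $\delta/2$ about it. Modulo $M$, each circle encloses only its own nodes. It stays at distance at least $\delta/2$ from all nodes and from all segments joining tight pairs.

### A.2. A localized differentiation matrix

Let $\mathcal T$ be the span of the functions $e(\xi s_k)$, $1\le k\le L$. Set

$$
w(\xi)=\prod_j\sin\frac{\pi(\xi-\xi_j)}M,\qquad h(\xi)=\frac{\pi/M}{\sin(\pi\xi/M)},\qquad h_j=h(\cdot-\xi_j).
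$$

By Lagrange interpolation, the $h_j$ form a basis of $\mathcal R=\{\psi/w:\psi\in\mathcal T\}$. For each tight pair $(j,l)$, replace $h_l$ by $(h_l-h_j)/(\xi_l-\xi_j)$. Call the new basis $(\phi_j)$.

The coordinates of $\phi\in\mathcal R$ in this basis are $\frac1{2\pi i}\oint\phi\,d\xi$ and, for the second member of a tight pair, $\frac1{2\pi i}\oint(\xi-\xi_j)\phi\,d\xi$. The integrals are over the assigned circles. We give $\mathcal R$ the maximum norm in these coordinates.

Define operators on $\mathcal R$ by

$$
\mathbf D\phi=\frac{(w\phi)'}{2\pi i\,w},\qquad\boldsymbol\Pi_j\phi=(\operatorname{Res}_{\xi_j}\phi)\,h_j,\qquad\mathbf V=\sum_jv_j\boldsymbol\Pi_j .
$$

The $\boldsymbol\Pi_j$ are complementary projections with sum $\mathbf I$. We claim that

$$
\|e^{\zeta\mathbf V}\mathbf De^{-\zeta\mathbf V}\|\le P^5\qquad(\zeta\in\mathbb C,\ |\zeta|\le y/M).
\tag{A.2}
$$

Start from $|h(\xi)|\le Ce^{-2|\operatorname{Im}\xi|/M}/|\xi|_M$. On the circle assigned to $j$, Cauchy's estimates give

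$$
|\phi_l|\le CP^2\kappa_{jl},\qquad|\phi_l'|\le CP^3\kappa_{jl},\qquad\kappa_{jl}:=\frac{e^{-2y|v_j-v_l|/M}}{1+|u_j-u_l|_M}.
$$

We have $\sum_l(1+|u_j-u_l|_M)^{-1}\le CP\log M$. Hence, on the same circle,

$$
|w'/w|\le C\sum_l\big(|\xi-\xi_l|_M^{-1}+M^{-1}\big)\le CP^2\log M .
$$

The circles have length $O(1/P)$, so $|D_{jl}|\le CP^3(\log M)\kappa_{jl}$. Therefore

$$
\sum_l|D_{jl}|\,e^{y|v_j-v_l|/M}\le CP^4\log^2M .
\tag{A.3}
$$

The matrix $\mathbf V$ is block diagonal. On a tight pair it equals $v_j\mathbf I+(v_l-v_j)\boldsymbol\Pi_l$, and the second term has norm $|v_l-v_j|/|\xi_l-\xi_j|\le1/y$. So, for $|\zeta|\le y/M$, the matrices $e^{\pm\zeta\mathbf V}$ differ from $\operatorname{diag}(e^{\pm\zeta v_j})$ by factors of bounded norm, on either side. Now (A.2) follows from (A.3) for large $P$.

### A.3. Comparison with the Vandermonde matrix

Put

$$
\mathbf B=\sum_j\boldsymbol\Pi_je^{\pi iv_j\mathbf D^2}=\sum_{n\ge0}\frac{(\pi i)^n}{n!}\mathbf V^n\mathbf D^{2n},
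$$

$$
\mathbf B'=\sum_le^{-\pi iv_l\mathbf D^2}\boldsymbol\Pi_l=\sum_{n\ge0}\frac{(-\pi i)^n}{n!}\mathbf D^{2n}\mathbf V^n .
$$

Both have norm at most $e^{CP^{10}}$. If $w\phi=\sum_ka_ke(\xi s_k)$, then $w\phi$ takes the value $(\mathbf A_0\mathbf a)_j$ at $\xi_j$, while $w\mathbf B\phi$ takes the value $(\mathbf A\mathbf a)_j$. Consequently

$$
Q(z):=\frac{\det\mathbf A(z)}{\det\mathbf A_0(z)}=\det\mathbf B .
$$

The function $Q$ is holomorphic near $\Sigma$, and $|Q|\le e^{C_1MP^{10}}$ on $\Sigma$ for some $C_1=C_1(\Lambda)$.

Next,

$$
\mathbf B\mathbf B'=\sum_{j,l}\boldsymbol\Pi_je^{\pi i(v_j-v_l)\mathbf D^2}\boldsymbol\Pi_l=\mathbf I+\sum_{n\ge1}(\pi i)^n\mathbf K_n ,
$$

where $\mathbf K_n$ is the coefficient of $\zeta^n$ in $(e^{\zeta\mathbf V}\mathbf De^{-\zeta\mathbf V})^{2n}$. By (A.2) and Cauchy's estimate, $\|\mathbf K_n\|\le(MP^{10}/y)^n$.

At $z=iy_1$ with $y_1=10MP^{10}$, this gives $\|\mathbf B\mathbf B'-\mathbf I\|\le1/2$. Thus $|\det\mathbf B\mathbf B'|\ge2^{-L}$, and so $|Q(iy_1)|\ge e^{-CMP^{10}}$.

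Let $z_0$ maximize $|Q|$ on the arc $\Sigma\cap\{|z|=R_0\}$. Write $\log|Q(z_0)|=C_1MP^{10}-\alpha$, so that $\alpha\ge0$. The function

$$
\log|Q(z)|-C_1MP^{10}+\alpha\operatorname{Re}\big[(iR_0/z)^3\big]
$$

is subharmonic and bounded above in $\Sigma$, and it is nonpositive on $\partial\Sigma$. By the Phragmén–Lindelöf principle it is nonpositive at $iy_1$. Hence $\alpha\le CMP^{10}(y_1/R_0)^3\le CMP^{64}$. At $z_0$ we conclude, using Cramer's rule for the second bound, that

$$
|\det\mathbf B|\ge e^{-CMP^{64}},\qquad\|\mathbf B^{-1}\|\le e^{CMP^{64}} .
\tag{A.4}
$$

### A.4. Completion of the proof

*The determinant.* The Vandermonde formula gives

$$
|\det\mathbf A_0|=\prod_{j<l}\big|2\sin\big(\pi(\xi_j-\xi_l)/M\big)\big| .
$$

Label the block by increasing $u_j$. All cells contain the same number of points, so $\xi_j(z_0)=\min I+jM/L+O(R_0)$. Let $k$ be the cyclic distance between $j$ and $l$ modulo $L$. Since $|\sin(a+ib)|\ge|\sin a|$, the factor indexed by $(j,l)$ is at least

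$$
2\sin(\pi k/L)\,(1-C_2R_0/k)
$$

for some $C_2=C_2(\Lambda)$. Use this bound for $k\ge2C_2R_0$.

There are $O(MR_0)$ remaining factors. By (A.1), each is at least $M^{-2}$, or $M^{-2}|p_j-p_l|$ in the case of partners. Finally, $\prod_{j<l}2\sin(\pi k/L)=L^{L/2}\ge1$. Therefore

$$
|\det\mathbf A_0(z_0)|\ge e^{-CMR_0\log M}\prod_{\rm partners}|p_j-p_l| .
$$

Since $\det\widetilde{\mathbf A}=Q\det\mathbf A_0\big/\prod_{\rm partners}|p_j-p_l|$, the first claim of Lemma 3.3 follows from (A.4).

*The inverse.* Suppose $\|\widetilde{\mathbf A}(z_0)\mathbf a\|_\infty\le1$, and put $\phi=w^{-1}\sum_ka_ke(\xi s_k)$. The values of $w\mathbf B\phi$ at the nodes have modulus at most $2$. On a tight pair they differ by at most $|p_j-p_l|\le3|\xi_j-\xi_l|$.

In the contour integrals for the coordinates of $\mathbf B\phi$, we may replace $w\mathbf B\phi$ by its constant or affine interpolant at the enclosed nodes. This interpolant is bounded by $3$ on the circle, where also $|w|\ge(c\delta/M)^L$. Thus $\|\mathbf B\phi\|\le e^{CM\log M}$, and (A.4) gives $\|\phi\|\le e^{CMP^{64}}$.

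On the line $\operatorname{Im}\xi=M$ we have $|w|\le C^L$ and $|\phi_j|\le C$. Hence

$$
|a_k|=\Big|\frac1M\int_{iM}^{iM+M}w(\xi)\phi(\xi)\,e(-\xi s_k)\,d\xi\Big|\le e^{CMP^{64}} .
$$

Since $P^{64}=R_0/P^2$, this is the second claim. ∎

## Appendix B. Proof of stability below the critical density

This appendix proves Theorem 2.2(a).

### B.1. Reduction to the chirp inequality

Let $s_0=\min_\Theta\sin\theta$ and $\Lambda=2/s_0$. For $\varepsilon\le1$, the map $\omega\mapsto(u,v)$ in (2.1) is bi-Lipschitz on $\{\theta\in\Theta,\ 0\le q\le3\}$, with a constant depending only on $\Theta$.

Given $\nu,\nu'\in\mathfrak S(\rho,P)$, let $X$ be the image of the union of their supports. Let $c_j$ be the coefficients of $\nu-\nu'$. We apply Theorem 3.1 with the parameter $P'=\lceil CP\rceil$, and we write $M$ and $T_0$ for the corresponding scales. For $C$ large, (X1) holds and $P'\ge\max\{2P,P_0(\Lambda)\}$.

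To check (X2), let $I$ have length $M$. The angles of $\Theta$ with $u\in I$ form an interval of length at most $\varepsilon M/s_0$, which we may assume nonempty. Let $s$ be the minimum of $\sin\theta$ on it. The counting condition holds with $\beta=2(1-1/P)/s\in[1,\Lambda]$. The rates lie in an interval of length $s^2+K\varepsilon$, whereas

$$
4(1-1/P')\beta^{-2}=s^2\frac{1-1/P'}{(1-1/P)^2}\ge s^2(1+1/P).
$$

So (X2) holds for small $\varepsilon$.

Partners belong to different scenes, and a point common to both scenes has no partner. Match the partners and the common points. Using $|cc'|\le2|c'|^2+|c-c'|^2$ and Theorem 3.1, we obtain

$$
\operatorname{dist}(\nu,\nu')^2\le C\|\mathbf b\|_2^2\le K\int_1^{T_0}|F|^2\,dt .
\tag{B.1}
$$

### B.2. Sampling and the spherical remainder

Since $\#X\le K/\varepsilon$, we have $\|\mathbf b\|_1\le K\varepsilon^{-1/2}\|\mathbf b\|_2$. The hypothesis on $T$ ensures $T\ge T_0+1$. Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $[0,T_0+1]$ and equal to one on $[1,T_0]$.

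On the support of $\chi$, the functions $e(-u_jt)g_j(t)$ have $C^2$ norm at most $K$. Moreover $|u_j-u_l|\le(2-c)/\varepsilon$ and $1/\tau\ge2/\varepsilon$. Hence

$$
|k/\tau-(u_j-u_l)|\ge c|k|/\varepsilon\qquad(k\in\mathbb Z\setminus\{0\}).
$$

Poisson summation and two integrations by parts give

$$
\Big|\tau\sum_n\chi(t_n)|F(t_n)|^2-\int\chi|F|^2\,dt\Big|\le K\varepsilon^2\|\mathbf b\|_1^2\le K\varepsilon\|\mathbf b\|_2^2 .
\tag{B.2}
$$

For $0\le t\le T_0+1$, the difference between the spherical and Fresnel atoms is at most $K\varepsilon$. So is its Lipschitz constant in $\omega$. Put $\mathbf y=\mathcal F\nu-\mathcal F\nu'$. Grouping partners as in Section 3.2, we get

$$
|y_n-F(t_n)|\le K\varepsilon\|\mathbf b\|_1\le K\varepsilon^{1/2}\|\mathbf b\|_2\qquad(t_n\le T_0+1).
\tag{B.3}
$$

For small $\varepsilon$, the errors in (B.2) and (B.3) are absorbed by the second inequality in (B.1). Thus

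$$
\operatorname{dist}(\nu,\nu')^2\le K\tau\sum_n|y_n|^2\le KT\,\|\mathbf y\|_N^2 .\qquad∎
$$

## Appendix C. A range-angle dual certificate

This appendix proves Theorem 2.4.

### C.1. The gauged kernel

Fix a smooth probability density $\chi$ with compact support in $(0,1)$, and let $m_1,m_2$ be its first two moments. For $\mathbf w=(U,W)$ put

$$
k_0(\mathbf w)=\int\chi(x)\,e\big(U(x-m_1)+\tfrac12W(x^2-m_2)\big)\,dx .
$$

By integration by parts and van der Corput's lemma, $k_0$ and its derivatives of order at most three are bounded by $C_0\mu(\mathbf w)$, where

$$
\mu(\mathbf w)=\begin{cases}(1+|\mathbf w|)^{-2},&|U|\ge2|W|,\\ (1+|\mathbf w|)^{-1/2},&|U|<2|W|.\end{cases}
$$

Also $k_0(0)=1$, $\nabla k_0(0)=0$, and $-\nabla^2k_0(0)$ is positive definite. For $\mathbf w\ne0$ the phase is not constant on any interval, so $|k_0(\mathbf w)|<1$. These facts imply

$$
|k_0(\mathbf w)|\le1-c_0\min\{1,|\mathbf w|^2\}.
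\tag{C.1}
$$

Let $S=C_3P^3\le T$, with $C_3=C_3(\Theta)$ to be chosen. Parametrize the enlarged domain $\mathcal W=\{\theta\in\Theta,\ 0\le q\le3\}$ by $\mathbf w=(Su,S^2v)$. Define

$$
\psi_{\mathbf w}=e(-Um_1-\tfrac12Wm_2)\,a_\omega,\qquad k(\mathbf w,\mathbf w')=\frac\tau S\sum_n\chi(t_n/S)\,\overline{\psi_{\mathbf w}(t_n)}\,\psi_{\mathbf w'}(t_n).
$$

On $[0,S]$, the factor $e(\varepsilon\Psi)-1$ and each of its derivatives in $(t,\mathbf w)$ are $O(K\varepsilon)$. Apply Poisson summation as in Appendix B, and integrate by parts twice. For all derivatives of order at most three, this gives

$$
\big|\partial^\alpha\big(k(\mathbf w,\mathbf w')-k_0(\mathbf w'-\mathbf w)\big)\big|\le K\varepsilon(1+|U-U'|)^{-2}+K\varepsilon^2 .
\tag{C.2}
$$

The sum of the right side over all sources $\mathbf w'$ of a scene is at most $K\varepsilon$.

### C.2. Leakage

Let $\nu_\star\in\mathfrak S(\rho,P)$ with $\rho\le1$, and fix $\mathbf w\in\mathcal W$. Call source $j$ *distant* if $|\omega_j-\omega|\ge1/(2P)$. At most one source is not distant, and distant sources satisfy $|\mathbf w_j-\mathbf w|\ge cS/P$. We claim that

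$$
\sum_{j\ \rm distant}\mu(\mathbf w_j-\mathbf w)\le C_0\rho+CP^{3/2}S^{-1/2}.
\tag{C.3}
$$

Put $\ell_j=|\theta_j-\theta|/\varepsilon$ and $s=\sin\theta$. There are at most $3P$ distant sources with $\ell_j\le1$, and each contributes at most $C(P/S)^{1/2}$. The sources with $\ell_j>1$ and $|U_j-U|\ge2|W_j-W|$ contribute at most $C\sum(S\ell_j)^{-2}\le CP/S^2$.

The remaining sources satisfy $|u_j-u|<2S|v_j-v|\le6S$, so $|\theta_j-\theta|\le K\varepsilon$. For small $\varepsilon$ this implies $|u_j-u|\ge s\ell_j/2$ and $|v_j-v|\le12s^2$. Hence $\ell_j\le48Ss$. Partial summation with $\#\{j:\ell_j\le\ell\}\le2\rho\ell+P$ bounds their contribution by

$$
\sum_{1<\ell_j\le48Ss}(Ss\ell_j/2)^{-1/2}\le C_0\rho+CPS^{-1/2}.
$$

This proves (C.3).

Let $\eta>0$ be a small absolute constant. By (C.2) and (C.3), we can choose an absolute $\rho_0$, then $C_3(\Theta)$, then $\varepsilon_0(\Theta,P)$, so that the following holds for all derivatives of order at most three. The sum of $|\partial^\alpha k(\mathbf w,\mathbf w_j)|$ over distant sources is at most $\eta$, and the left side of (C.2) is at most $\eta$.

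### C.3. Interpolation and strict feasibility

Given unimodular numbers $\varsigma_j$, we seek

$$
\mathcal Q(\mathbf w)=\sum_j\big(\alpha_jk(\mathbf w,\mathbf w_j)+\boldsymbol\beta_j\cdot\nabla_{\mathbf w'}k(\mathbf w,\mathbf w_j)\big)
$$

with $\mathcal Q(\mathbf w_j)=\varsigma_j$ and $\nabla\mathcal Q(\mathbf w_j)=0$. The matrix of this system differs by at most $C_0\eta$ from the block-diagonal matrix with blocks $\operatorname{diag}(1,-\nabla^2k_0(0))$. It is therefore invertible, and $|\alpha_j-\varsigma_j|+|\boldsymbol\beta_j|\le C_0\eta$. Invertibility also implies that the atoms of the scene are linearly independent.

Where all sources are distant, $|\mathcal Q|\le C_0\eta<1$.

Where source $j$ is not distant, the function $\mathcal Q-\varsigma_jk_0(\mathbf w_j-\cdot)$ and its derivatives of order at most two are bounded by $C_0\eta$. This function vanishes together with its gradient at $\mathbf w_j$. If $\mathbf w$ is in the original domain and $|\mathbf w-\mathbf w_j|\le1$, the segment joining the two points lies in $\mathcal W$, and source $j$ is not distant anywhere along it. Taylor's formula and (C.1) therefore give

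$$
|\mathcal Q(\mathbf w)|\le1-(c_0-C_0\eta)\min\{1,|\mathbf w-\mathbf w_j|^2\}<1\qquad(\mathbf w\ne\mathbf w_j).
$$

Removing the unimodular gauge turns $\mathcal Q$ into a function of the form $\mathcal Q_0(\omega)=\sum_n\zeta_n\overline{a_\omega(t_n)}$. Choose the $\varsigma_j$ so that $\mathcal Q_0(\omega_j)=c_j/|c_j|$. Every feasible measure $\nu$ then satisfies

$$
\|\nu\|_{\rm TV}\ge\operatorname{Re}\int\overline{\mathcal Q_0}\,d\nu=\operatorname{Re}\int\overline{\mathcal Q_0}\,d\nu_\star=\|\nu_\star\|_{\rm TV}.
$$

Equality forces $\nu$ to be carried by the support of $\nu_\star$. Linear independence of the atoms then gives $\nu=\nu_\star$. ∎
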